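# On LPV innovation forms under orthogonal scheduling: a finite-state characterization and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under admissible scheduling, a stochastic LPV system with static affine dependence can be put in innovation form without adding states. We determine how far admissibility can be relaxed within a class of bounded stationary scheduling processes, called orthogonal. This class contains every stationary switching signal whose conditional mode probabilities are bounded below. The systems are mean-square stable, with white noise independent of the scheduling and nonsingular measurement noise. The answer depends on one index $m\in\mathbb N\cup\{\infty\}$ of the scheduling process. Every $n$-state system has a possibly unstable innovation model with at most $nm$ states, and this bound is attained for each finite $m\ge3$. No system needs extra states if and only if $m=1$. If $m=\infty$, almost every member of a one-state family has no innovation model of any finite dimension. We also construct Markov chains of higher order under which even crude prediction needs exponentially many states, or every innovation model is unstable.

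## I. Introduction

Minimal representations in innovation form make the identification of stochastic systems well posed. For linear parameter-varying state-space representations with affine dependence (LPV-SSAs), Rouphael, Petreczky and Belkoura [1] give algebraic conditions for a representation to be of this kind. Their starting point is an existence theorem [1, Theorem 1], derived from Petreczky and Vidal [2]. It says that, under rank and integrability conditions, the output of a stationary LPV-SSA has a minimal realization in innovation form.

That theorem assumes *admissible* scheduling, whose conditional second moments do not depend on its past. We ask how much of the theorem survives without this assumption.

**Contribution.** To each orthogonal scheduling process (Definition 1) we attach a *memory index* $m$, computed from its moments. For the stable systems of Definition 3 we prove the following.

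1. All systems have innovation models of no larger dimension if and only if $m=1$. For switching signals, this is the Markov property.
2. All systems have finite-dimensional innovation models, stable or not, if and only if $m<\infty$. The dimension grows by a factor of at most $m$, and this factor is attained for each finite $m\ge3$.
3. The growth persists under approximation. For each $r$ there are a two-state system and a Markov chain of order $2r$ for which an LPV-SSA filter with fewer than $3\cdot2^r$ states explains 99% of the output variance, while explaining more than 1% takes $\Omega(2^r/r)$ states.
4. Under a second-order Markov chain, a one-state system may have no stable innovation model of any dimension.

**Motivation for non-admissible scheduling.** Measured scheduling signals seldom have constant conditional moments. The examples of [1] use white noise that is uniform on $(-1.5,1.5)$ or on $(-\sqrt3,\sqrt3)$. If a symmetric Markov chain selects between these two laws, any positive correlation in that chain gives $m=\infty$ (Example 3). Finite-dimensional innovation forms are then lost, although the scheduling is still white.

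**Related work.** The closest existence results are [1]–[4], all for admissible processes. The definition used in [2], [3] also covers first-order Markov chains, encoded by pairs of consecutive modes, so the positive statement for such chains is essentially known. Extension to other switching signals is listed as future work in [3]. We know of no earlier converse or lower bound.

Cox and Tóth [5] obtain innovation forms for general scheduling by letting the gain depend on the scheduling history. Costa and de Saporta [6] study filters for Markov jump systems with gains indexed by clustered mode histories. Such gains lie outside the static model class of [1], as does enlarging the scheduling variable by its past values. Our lower bounds concern the static class.

Several ingredients are borrowed. Time-reversed chains appear in the duality theory of jump systems [7]. Our index counts a variant of the retrodictive states of [8], and infinite sets of conditional laws for hidden Markov processes go back to Blackwell [9]. We use the Hankel rank theorem for rational series [10], and the spectral bound for the inner product function from communication complexity [11].

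**Outline of the paper.** Section II defines the scheduling processes and models. Section III describes the optimal predictor. Section IV states the main results and Section V gives examples. The proofs are in the Appendix.

## II. Preliminaries

### A. Orthogonal scheduling and its memory index

**Notation 1 (Words).** Let $\Sigma$ be an alphabet of $d$ letters. Write $\Sigma^*$ for the set of words, $\epsilon$ for the empty word, and $\Sigma^+=\Sigma^*\setminus\{\epsilon\}$. The scheduling process is $\mu=(\mu_\sigma)_{\sigma\in\Sigma}$, with time axis $\mathbb Z$. For $w=\sigma_1\cdots\sigma_k$, matrices $A_\sigma$ and a process $f$, put

$$\mu_w(t)=\mu_{\sigma_1}(t-k+1)\cdots\mu_{\sigma_k}(t),\qquad A_w=A_{\sigma_k}\cdots A_{\sigma_1},$$

$$z^f_w(t)=f(t-k)\mu_w(t-1),\qquad p_w=E[\mu_w(t)^2].$$

Empty products equal $1$ or $I$. Unlike [1], we do not normalize $z_w^f$.

**Definition 1 (Orthogonal scheduling).** A stationary process $\mu$ is *orthogonal* if there are $\beta,\kappa>0$ such that

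1. $\sum_\sigma\mu_\sigma(t)^2\le\beta$ almost surely;
2. $E[\mu_u(t)\mu_w(t)]=0$ for distinct words $u,w$ of equal length;
3. $p_{w\sigma}\ge\kappa p_w$ for all $w\in\Sigma^*$ and $\sigma\in\Sigma$.

Every bounded stationary process that is admissible in the sense of [1] is orthogonal, with $p_w=p_{\sigma_1}\cdots p_{\sigma_k}$.

**Example 1 (Switching).** Let $\theta$ be a stationary $\Sigma$-valued process, and let $\mu_\sigma(t)$ be the indicator of $\theta(t)=\sigma$. Then $p_w$ is the probability of the word $w$. The process is orthogonal, with $\beta=1$, if the probability of each mode given any finite past is uniformly bounded below.

**Example 2 (Modulated white noise).** Let $\mu(t)=(1,\sqrt{g(t)}\,\omega(t))$, where $\omega$ is i.i.d. uniform on $(-\sqrt3,\sqrt3)$. Let $g$ be stationary, independent of $\omega$, and bounded between positive constants. Then $\mu$ is orthogonal, since for $u\ne w$ of equal length the product $\mu_u\mu_w$ contains some $\omega(s)$ exactly once.

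From now on $\mu$ is orthogonal. Write $p(u|w)=p_{uw}/p_w$. For switching, this is the probability that $w$ is *preceded* by $u$. Definition 1 gives

$$\kappa^{|w|}p_u\le p_{uw}\le\beta^{|w|}p_u,\qquad \sum_\sigma p(\sigma|w)\le\beta. \tag{1}$$

**Definition 2 (Memory index).** Write $w\sim w'$ if $p(\sigma|uw)=p(\sigma|uw')$ for all $\sigma\in\Sigma$ and all $u\in\Sigma^+$. The *memory index* $m$ is the number of equivalence classes in $\Sigma^*$.

Thus $m=1$ if and only if $p(\sigma|\tau w)=p(\sigma|\tau)$ for all letters $\sigma,\tau$ and words $w$. The Markov property of a given order is invariant under time reversal. Hence a switching signal has $m=1$ exactly when it is a Markov chain, and a chain of order $k$ has $m\le1+d+\dots+d^{k-1}$.

### B. Stable LPV-SSAs and innovation models

**Definition 3 (Stable system).** A family $\{A_\sigma\}$ is *stable* if $\sum_wp_w\|A_w\|^2<\infty$. A *stable system* $\mathcal S$ of dimension $n$ is

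$$x(t+1)=\sum_\sigma\big(A_\sigma x(t)+B_\sigma v(t)\big)\mu_\sigma(t),\qquad y(t)=Cx(t)+Dv(t), \tag{2}$$

where $x(t)\in\mathbb R^n$, $\{A_\sigma\}$ is stable and $DD^T>0$. The noise $v$ is i.i.d., has zero mean and identity covariance, and is independent of $\mu$. The state is the mean-square convergent series $x(t)=\sum_{\sigma\in\Sigma,\,s\in\Sigma^*}A_sB_\sigma z^v_{\sigma s}(t)$.

For admissible scheduling, stability is the condition of [1] that $\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma$ has spectral radius below one.

Let $\mathcal Y_t$ be the closed span in $L^2$ of the components of $z^y_w(t)$, $w\in\Sigma^+$. As in [1], the predictor $\hat y(t)$ is the projection of $y(t)$ onto $\mathcal Y_t$, and the innovation is $e(t)=y(t)-\hat y(t)$. Projections and membership of vectors are understood componentwise.

**Definition 4 (Innovation model).** An *innovation model* of $\mathcal S$ of dimension $N$ consists of constant matrices $\hat A_\sigma,\hat K_\sigma,\hat C$ and an $\mathbb R^N$-valued process with $\xi(t)\in\mathcal Y_t$ such that

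$$\xi(t+1)=\sum_\sigma\big(\hat A_\sigma\xi(t)+\hat K_\sigma e(t)\big)\mu_\sigma(t),\qquad y(t)=\hat C\xi(t)+e(t). \tag{3}$$

It is *stable* if $\{\hat A_\sigma\}$ is stable. The least dimension of an innovation model is denoted by $\nu(\mathcal S)$, with $\nu(\mathcal S)=\infty$ if there is none.

The state of an innovation form in [1] is a series in the variables $z^e_w(t)\in\mathcal Y_t$. Those forms are therefore stable innovation models. Allowing unstable models strengthens the lower bounds on $\nu$.

## III. The optimal predictor under orthogonal scheduling

The components of $z^v_u(t)$, $u\in\Sigma^*$, are mutually orthogonal, with squared norms $p_u$. Let $\mathcal V_t$ be their closed span. Each word $w$ defines an inner product on $\mathcal V_t$:

$$\langle f,f'\rangle_w=E\big[ff'\,\mu_w(t+|w|-1)^2\big]/p_w .$$

In this inner product the components of $z^v_u(t)$ remain orthogonal, with squared norms $p(u|w)$. By (1), its norm is equivalent to the $L^2$ norm.

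Let $\hat x_w(t)$ be the $\langle\cdot,\cdot\rangle_w$-projection of $x(t)$ onto $\mathcal Y_t\subseteq\mathcal V_t$. Let $X_w\ge0$ be the Gram matrix of $x(t)-\hat x_w(t)$ in the same inner product. By stationarity, it does not depend on $t$. Put

$$Q_w=CX_wC^T+DD^T,\qquad K_{\sigma w}=(A_\sigma X_{\sigma w}C^T+B_\sigma D^T)Q_{\sigma w}^{-1}.$$

**Lemma 1 (Kalman recursion on words).** We have $\hat y=C\hat x_\epsilon$, and for all $w\in\Sigma^*$,

$$\hat x_w(t+1)=\sum_\sigma\Big(A_\sigma\hat x_{\sigma w}(t)+K_{\sigma w}\big(y(t)-C\hat x_{\sigma w}(t)\big)\Big)\mu_\sigma(t), \tag{4}$$

$$X_w=\sum_\sigma p(\sigma|w)\big(A_\sigma X_{\sigma w}A_\sigma^T+B_\sigma B_\sigma^T-K_{\sigma w}Q_{\sigma w}K_{\sigma w}^T\big). \tag{5}$$

For admissible scheduling all the inner products coincide, and (4) is a single filter. In general it is an infinite tree of coupled filters. The next lemma limits how far this tree can be compressed. Define

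$$\Lambda_\epsilon=C,\qquad\Lambda_{\sigma w}=\Lambda_w(A_\sigma-K_{\sigma w}C),\qquad h(\sigma w)=\Lambda_wK_{\sigma w}. \tag{6}$$

For a function $f$ on $\Sigma^+$, let $\mathcal H(f)$ be the Hankel matrix with entry $f(uw)$ in row $w\in\Sigma^*$ and column $u\in\Sigma^+$.

**Lemma 2 (Rank bound).** Every innovation model satisfies $h(\sigma s)=\hat CF_s\hat K_\sigma$, where $F_\sigma=\hat A_\sigma-\hat K_\sigma\hat C$. In particular, $\nu(\mathcal S)\ge\operatorname{rank}\mathcal H(h)$.

Both lemmas are proved in Appendix A.

## IV. Main results: existence and dimension of innovation models

The first lower bounds use the one-state systems $\mathcal S(a,q)$ given by

$$x(t+1)=\sum_\sigma\big(a_\sigma x(t)+\sqrt{q_\sigma}\,v_1(t)\big)\mu_\sigma(t),\qquad y(t)=x(t)+v_2(t).$$

Their parameters range over $\Theta=\{(a,q):\beta a_\sigma^2<1,\ q_\sigma>0\text{ for all }\sigma\}$. They are stable, because $\sum_{|w|=k}p_w\le\beta^k$. "Almost every" refers to Lebesgue measure on $\Theta$.

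**Theorem 1 (Characterization).** Let $\mu$ be orthogonal, with memory index $m$.

1. If $m<\infty$, every stable system of dimension $n$ has $\nu(\mathcal S)\le nm$. If $m=1$, it has a stable innovation model with $\hat A_\sigma=A_\sigma$ and $\hat C=C$.
2. If $m>1$, then $\nu(\mathcal S(a,q))\ge2$ for almost every $(a,q)$.
3. If $m=\infty$, then $\nu(\mathcal S(a,q))=\infty$ for almost every $(a,q)$.

**Corollary 1.** Under orthogonal scheduling, all stable systems have stable innovation models of no larger dimension if and only if $m=1$. They all have finite-dimensional innovation models if and only if $m<\infty$.

The factor $m$ cannot be improved.

**Theorem 2 (Sharpness).** For all integers $n\ge1$ and $m\ge3$, there are a second-order Markov switching signal with positive transition probabilities and memory index $m$, and a stable system with $n$ states and $n$ outputs, such that $\nu(\mathcal S)=nm$.

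Theorems 1 and 2 are proved in Appendix B. They concern exact realization, and so leave open whether the extra states matter for prediction. To settle this, consider any *LPV-SSA filter*, started at zero as in [1, Lemma 1]:

$$\bar\xi(t+1)=\sum_\sigma\big(\bar F_\sigma\bar\xi(t)+\bar K_\sigma y(t)\big)\mu_\sigma(t),\qquad\bar\xi(0)=0,\qquad\bar y(t)=\bar C\bar\xi(t). \tag{7}$$

The filter need not be stable.

**Theorem 3 (Approximate prediction).** Let $r\ge1$ be an integer and $0<\alpha<1$. There are a four-mode Markov switching signal of order $2r$ with positive transition probabilities, and a stable system with two states and one output, such that:

1. some filter (7) with fewer than $3\cdot2^r$ states satisfies
$$\lim_{t\to\infty}E[(y(t)-\bar y(t))^2]\le\alpha E[y(0)^2];$$
2. every filter (7) with at most $\alpha^42^r/(1024r)$ states satisfies
$$E[(y(t)-\bar y(t))^2]\ge(1-\alpha)E[y(0)^2]\qquad\text{for all }t\ge0.$$

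The proof is in Appendix C. Finally, stability cannot be added to the bound $\nu\le nm$, even by allowing more states.

**Theorem 4 (Loss of stability).** There are a two-mode second-order Markov switching signal with positive transition probabilities, and a stable one-state system, for which $\nu(\mathcal S)\le3$ but no innovation model of any dimension is stable.

The proof is in Appendix D.

## V. Examples

If $m<\infty$, the ratio $p_{\sigma^{k+1}}/p_{\sigma^k}=p(\sigma|\sigma\sigma^{k-1})$ takes finitely many values. This gives a simple test. Suppose that

$$p_{\sigma^k}=c_1\lambda_1^k+c_2\lambda_2^k\quad(k\ge1),\qquad c_1c_2\ne0,\quad\lambda_1>|\lambda_2|>0. \tag{8}$$

Then the ratio tends to $\lambda_1$ without ever equalling it, so $m=\infty$. Condition (8) holds if $p_{\sigma^k}$ equals $b^TM^{k-1}b$ or $b^TM^kb$, where $M$ is a nonsingular symmetric $2\times2$ matrix with positive entries and $b\ne0$ is not an eigenvector.

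**Example 3 (Wandering amplitude).** In Example 2, let $g$ be a stationary symmetric Markov chain on $\{3/4,1\}$ that keeps its value with probability $(1+\delta)/2$. Given $g$, the law of $\mu_2(t)$ is one of the two uniform laws used in [1, Section V]. For $\delta=0$ the process is admissible.

For $0<\delta<1$, let $T$ be the transition matrix and $\Gamma=\operatorname{diag}(3/4,1)$. For the letter $\sigma=2$,

$$p_{\sigma^k}=E[g(1)\cdots g(k)]=b^TM^{k-1}b,\qquad M=\Gamma^{1/2}T\Gamma^{1/2},\quad b=\Gamma^{1/2}\mathbf 1/\sqrt2.$$

If $b$ were an eigenvector, $T\Gamma\mathbf 1$ would be a multiple of $\mathbf 1$. Since $T$ is invertible and fixes $\mathbf 1$, so would $\Gamma\mathbf 1$, which is false. Hence $m=\infty$ for every $\delta\in(0,1)$.

**Example 4 (Randomly flipped modes).** Take a two-mode chain with the same matrix $T$, $0<\delta<1$. Flip each symbol independently with probability $\pi\in(0,1/2)$, and use the result as the switching signal. The same computation with $\Gamma=\operatorname{diag}(1-\pi,\pi)$ gives $m=\infty$, however small $\pi$ is.

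**Example 5 (Finite dependence).** In Example 2, build $g$ from an i.i.d. process $\zeta$ that is uniform on $\{1,2\}$.

If $g(t)=\zeta(t)\zeta(t+1)$, then $p(1|w)=1$, $p(2|1w)=9/4$ and $p(2|2w)=5/2$. This process is not admissible, but $m=1$.

If $g(t)=\zeta(t)+\zeta(t+1)$, then for $\sigma=2$ we have $p_{\sigma^k}=\frac12\mathbf 1^TM^k\mathbf 1$ with $M=\frac12\begin{pmatrix}2&3\\3&4\end{pmatrix}$. So $m=\infty$.

In both cases $\mu_2$ is white, and $(\mu(s))_{s<t}$ is independent of $(\mu(s))_{s>t}$. These properties therefore do not decide whether innovation models exist.

## VI. Conclusion

For stable systems under orthogonal scheduling, innovation forms without extra states always exist exactly when the memory index is one. Finite-dimensional innovation models always exist exactly when the index is finite, and they may then be exponentially large or unstable.

We have not treated non-orthogonal scheduling, such as real-valued autoregressive signals. We have also not characterized the processes with $1<m<\infty$ under which stable innovation models always exist.

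## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mathcal V_t^k$ be the closed span of the components of $z_u^v(t)$ with $|u|>k$. From (2),

$$z^y_w(t)-Dz^v_w(t)=\sum_{\sigma,s}CA_sB_\sigma z^v_{\sigma sw}(t)\in\mathcal V_t^{|w|}. \tag{9}$$

So $x(t)$ and $\mathcal Y_t$ lie in $\mathcal V_t^0$, which is orthogonal to $v(t)$ in each of our inner products. This gives $\hat y=C\hat x_\epsilon$.

Multiplication by $\mu_\sigma(t)$ sends $z_u^v(t)$ to $z^v_{u\sigma}(t+1)$. By (1), it is bounded and bounded below as a map $\mathcal V_t\to\mathcal V_{t+1}$. Checking on these basis elements gives, for $f,f'\in\mathcal V_t$,

$$\langle f\mu_\sigma(t),f'\mu_\tau(t)\rangle_w=\begin{cases}p(\sigma|w)\langle f,f'\rangle_{\sigma w}&\text{if }\sigma=\tau,\\0&\text{otherwise.}\end{cases} \tag{10}$$

Let $\mathcal Y_t^+$ be the span of $\mathcal Y_t$ and the components of $y(t)$. Then $\mathcal Y_{t+1}$ is the orthogonal sum of the closed subspaces $\mu_\sigma(t)\mathcal Y^+_t$. By (10), $\hat x_w(t+1)=\sum_\sigma f_\sigma\mu_\sigma(t)$, where $f_\sigma$ is the $\langle\cdot,\cdot\rangle_{\sigma w}$-projection of $A_\sigma x(t)+B_\sigma v(t)$ onto $\mathcal Y_t^+$.

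In that inner product, the orthogonal complement of $\mathcal Y_t$ in $\mathcal Y_t^+$ is spanned by the components of

$$y(t)-C\hat x_{\sigma w}(t)=C\big(x(t)-\hat x_{\sigma w}(t)\big)+Dv(t).$$

This vector has Gram matrix $Q_{\sigma w}$. The cross Gram matrix of $A_\sigma x(t)+B_\sigma v(t)$ with it is $A_\sigma X_{\sigma w}C^T+B_\sigma D^T$. This proves (4). The error $A_\sigma x(t)+B_\sigma v(t)-f_\sigma$ has the Gram matrix in parentheses in (5), and (10) then gives (5). ∎

*Proof of Lemma 2.* Iterating (4) gives

$$\hat y(t)=\sum_{1\le|w|\le k}h(w)z^y_w(t)+\sum_{|w|=k}\Lambda_w\hat x_w(t-k)\mu_w(t-1).$$

The last sum lies in $\mathcal V_t^k$, because $\hat x_w(t-k)\in\mathcal V^0_{t-k}$. Substituting $e=y-\hat C\xi$ in (3) and iterating gives a second such expansion of $\hat y=\hat C\xi$. Its coefficients are $\hat CF_s\hat K_\sigma$, and its remainder also lies in $\mathcal V^k_t$.

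These expansions are unique. Indeed, suppose $\sum_{1\le|w|\le k}c(w)z^y_w(t)\in\mathcal V_t^k$, and let $w$ be a shortest word with $c(w)\ne0$. By (9), the coefficient of $z_w^v(t)$ in the sum is $c(w)D$. It is nonzero since $DD^T>0$, a contradiction.

Hence $h(\sigma sw)=(\hat CF_w)(F_s\hat K_\sigma)$, so $\mathcal H(h)$ factors through $\mathbb R^N$. ∎

### B. Proofs of Theorems 1 and 2

For $\mathcal S(a,q)$, equation (5) reads

$$X_w=\sum_\sigma p(\sigma|w)\Big(q_\sigma+a_\sigma^2\frac{X_{\sigma w}}{1+X_{\sigma w}}\Big). \tag{11}$$

Define $L(\epsilon)=1$, $L(\sigma w)=L(w)/(1+X_{\sigma w})$, and

$$G(\sigma w)=X_{\sigma w}L(\sigma w)=L(w)-L(\sigma w). \tag{12}$$

Since $K_{\sigma w}=a_\sigma X_{\sigma w}/(1+X_{\sigma w})$, definition (6) gives $\Lambda_w=a_wL(w)$ and $h(w)=a_wG(w)$. The function $G$ remains informative at $a=0$, where $X_w=\sum_\sigma q_\sigma p(\sigma|w)$. Let $R\in\mathbb N\cup\{\infty\}$ be the supremum of $\operatorname{rank}\mathcal H(G)$ over the points $(0,q)\in\Theta$.

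**Lemma 3.** For almost every $(a,q)$, we have $\nu(\mathcal S(a,q))\ge\operatorname{rank}\mathcal H(h)\ge R$.

*Proof.* By (1) and (11), the family $X=(X_w)$ is bounded. The right-hand side of (11) is a contraction of the nonnegative cone of $\ell^\infty(\Sigma^*)$, with constant $\beta\max_\sigma a_\sigma^2<1$. So $X$ is its unique fixed point there, and depends continuously on $(a,q)$.

The right-hand side is also real-analytic in $(a,q,X)$ on the set $\inf_wX_w>-1/2$. At the fixed point, its derivative in $X$ has norm below one. By the analytic implicit function theorem, $X$ is real-analytic on $\Theta$.

Every minor of $\mathcal H(G)$ is therefore real-analytic on the connected open set $\Theta$. A minor that is nonzero at some $(0,q)$ is nonzero almost everywhere. Taking one such minor of each finite size up to $R$ gives $\operatorname{rank}\mathcal H(G)\ge R$ almost everywhere.

If all $a_\sigma\ne0$, then $h(uw)=a_ua_wG(uw)$ shows that $\mathcal H(h)$ and $\mathcal H(G)$ have equal rank. Lemma 2 completes the proof. ∎

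*Proof of Theorem 1.* **Part 1.** Let $w\sim w'$. Then $\sigma w\sim\sigma w'$ for every $\sigma$. Also $p(u|\sigma w)=p(u|\sigma w')$ for all $u$, since each side is a product of one-letter ratios that agree by Definition 2. So the inner products indexed by $\sigma w$ and $\sigma w'$ coincide. It follows that $K_{\sigma w}=K_{\sigma w'}$ and $\hat x_{\sigma w}=\hat x_{\sigma w'}$, and (4) gives $\hat x_w=\hat x_{w'}$.

Stack one process $\hat x_w$ from each class into a vector $\xi$ of dimension $nm$. Then $\xi(t)\in\mathcal Y_t$, and Lemma 1 gives

$$\xi(t+1)=\sum_\sigma\big(F_\sigma\xi(t)+\hat K_\sigma y(t)\big)\mu_\sigma(t),\qquad\hat y=\hat C\xi,$$

with constant matrices. Setting $\hat A_\sigma=F_\sigma+\hat K_\sigma\hat C$ gives (3). For $m=1$ this yields $\hat A_\sigma=A_\sigma$ and $\hat C=C$.

**Setup for Parts 2 and 3.** There are countably many vectors $p(\cdot|w)\in\mathbb R^d$. Choose a positive vector $q$ outside the hyperplanes orthogonal to their nonzero differences. Then the number

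$$\gamma(w)=\sum_\sigma q_\sigma p(\sigma|w)>0$$

determines the vector $p(\cdot|w)$. In particular, $m$ is the number of distinct rows of $\mathcal H(\gamma)$. At the point $(0,\lambda q)$, $\lambda>0$, the function $G$ equals

$$G_\lambda(w)=\lambda\gamma(w)\prod_s\frac1{1+\lambda\gamma(s)}, \tag{13}$$

where $s$ runs over the nonempty suffixes of $w$, including $w$ itself. By Lemma 3, it suffices to show that $R\le1$ implies $m=1$, and that $R<\infty$ implies $m<\infty$.

**Part 2.** Suppose $R\le1$. The minor with rows $\epsilon,w$ and columns $\sigma,\tau\sigma$ vanishes. So for every $\lambda>0$ the ratio

$$\frac{G_\lambda(\sigma w)}{G_\lambda(\tau\sigma w)}=\frac{\gamma(\sigma w)}{\gamma(\tau\sigma w)}+\lambda\gamma(\sigma w)$$

does not depend on $w$. Comparing coefficients of $\lambda$ gives $\gamma(\sigma w)=\gamma(\sigma)$ for all $\sigma$ and $w$. Hence $m=1$.

**Part 3.** We use the following theorem of Carlyle–Paz and Fliess [10, Chapter 2]. If $f$ maps $\Sigma^*$ to a field and $[f(uw)]_{u,w\in\Sigma^*}$ has finite rank, then $f(w)=c^TM_wb$ for some finite-dimensional vectors $b,c$ and square matrices $M_\sigma$ over that field.

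Suppose $R<\infty$. All minors of $\mathcal H(G_\lambda)$ of size $R+1$ vanish for $\lambda>0$, so this matrix has finite rank over the field $\mathbb R(\lambda)$. Setting $G_\lambda(\epsilon)=0$ adds only one column. Hence

$$G_\lambda(w)=c(\lambda)^TM_w(\lambda)\,b(\lambda),$$

where $b,c$ and the $M_\sigma$ have finitely many entries, all rational in $\lambda$. The poles of all the functions $G_\lambda(w)$ therefore lie in one finite set. By (13), $-1/\gamma(w)$ is a pole of $G_\lambda(w)$. So $\gamma$ takes finitely many values on $\Sigma^+$.

Moreover, $\gamma=\lim_{\lambda\downarrow0}G_\lambda/\lambda$, so $\mathcal H(\gamma)$ has rank at most $R$. Choose finitely many columns spanning its column space. Each row is determined by its entries in these columns, and those entries come from a finite set. Thus there are finitely many distinct rows, and $m<\infty$. ∎

*Proof of Theorem 2.* Let $d=m-1\ge2$ and $\Sigma=\mathbb Z_d$. Let $\pi$ be a positive probability vector on $\mathbb Z_d$ with $\pi(0)\ne1/d$ and all other entries equal. Let $\theta$ be the second-order chain in which $k$ follows $ij$ with probability $\pi(i+j+k)$. The uniform law on pairs is stationary, and

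$$p(\sigma|i)=1/d,\qquad p(\sigma|ijw)=\pi(\sigma+i+j).$$

The memory index is at most $d+1$.

Take $a=0$, $q_0=2$, and $q_\sigma=1$ for $\sigma\ne0$. Then $X_{ij}=1+\pi(i+j)$. It equals $x_0$ if $i+j=0$, and a different value $x_1$ otherwise. Also

$$X_i=1+1/d=\bar x,\qquad\text{where }\bar x=\big(x_0+(d-1)x_1\big)/d.$$

We show that the rows $w\in\{\epsilon\}\cup\Sigma$ of $\mathcal H(G)$ are independent. Suppose $\sum_wc_wG(uw)/L(w)=0$ for all $u\in\Sigma^+$. By (12), the sum $\sum_wc_wL(uw)/L(w)$ is the same for all $u\in\Sigma^*$. It tends to zero as $|u|\to\infty$, because every $X_s\ge1$. So it is always zero.

Put $\phi(x)=1/(1+x)$ and $T=\sum_{j\in\Sigma}c_j$. The choice $u=\epsilon$ gives $c_\epsilon=-T$. The choice $u=i$ then gives

$$T\big(\phi(x_1)-\phi(\bar x)\big)+c_{-i}\big(\phi(x_0)-\phi(x_1)\big)=0. \tag{14}$$

Summing over $i$ yields $T\big(\phi(x_0)+(d-1)\phi(x_1)-d\phi(\bar x)\big)=0$. Strict convexity of $\phi$ forces $T=0$, and (14) shows that all $c_w$ vanish. Hence $R\ge d+1$.

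By Lemma 3, some $\mathcal S(a,q)$ has $\operatorname{rank}\mathcal H(h)\ge d+1$. Let $\mathcal S$ consist of $n$ copies of it, with the same scheduling and independent noises. The spaces $\mathcal V_t$ of different copies are orthogonal, so the predictor coefficients of $\mathcal S$ are $h(w)I_n$. Lemma 2 gives $\nu(\mathcal S)\ge n(d+1)$. By Part 1 of Theorem 1, equality holds and the memory index is exactly $d+1$. ∎

### C. Proof of Theorem 3

**Construction.** Put

$$\eta=\alpha/8,\qquad\rho=\eta/(2r),\qquad a=1-\eta\rho,\qquad\Sigma=\{0,1,+,-\}.$$

Call $0,1$ *bits* and $+,-$ *signs*. If a word $w$ starts with at least $2r$ bits, put $\chi(w)=(-1)^{\sum_{i=1}^rw_iw_{r+i}}$. Otherwise put $\chi(w)=0$.

Let $b(t)$ be i.i.d., equal to a marker $*$ with probability $\rho$ and to a uniform bit otherwise. If $b(t)$ is a bit, set $\theta(t)=b(t)$. At the markers, let the $\theta(t)$ be signs, conditionally independent given $b$, with means $(1-\eta)\chi(b(t+1)\cdots b(t+2r))$. Let $c(t)=\pm1$ if $\theta(t)=\pm$, and $c(t)=0$ otherwise.

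Given $(\theta(s))_{s>t}$, each bit has probability $(1-\rho)/2$ at time $t$, and

$$E[c(t)\mid\theta(s),\,s>t]=\rho(1-\eta)\,\chi\big(\theta(t+1)\cdots\theta(t+2r)\big). \tag{15}$$

So $\theta$ is a stationary Markov chain of order $2r$, and every word has positive probability. The system is

$$x_1(t+1)=\rho^{-1/2}c(t)x_2(t),\qquad x_2(t+1)=ax_2(t)+\sqrt{1-a^2}\,v_1(t),$$

$$y(t)=x_1(t)+\sqrt\eta\,v_2(t).$$

It is stable, since $\|A_w\|=O(a^{|w|})$. The process $x_2$ is independent of $\theta$ and has covariances $a^{|k|}$. Also $E[y(0)^2]=1+\eta$.

The output of any filter (7) is $\bar y(t)=\sum_{1\le|w|\le t}\bar h(w)z^y_w(t)$, where $\bar h(\sigma s)=\bar C\bar F_s\bar K_\sigma$.

**Part 1.** Let $\bar h(w)=\pm\chi(w)$ if $w$ consists of bits followed by a single sign $\pm$. Let $\bar h(w)=0$ otherwise.

A deterministic automaton with signed transitions computes $\bar h$ as follows. It stores the first $r$ bits, using $2+\dots+2^r$ states. On reading $w_{r+i}$ it multiplies by $(-1)^{w_iw_{r+i}}$ and forgets $w_i$, using $2^{r-1}+\dots+1$ further states. It stays in the last of these while reading bits. On a sign it multiplies by that sign and moves to an output state. All other transitions have weight zero. Its transition matrices define a filter (7) with $3\cdot2^r-2$ states, in which $\bar K_\sigma$ reads the first letter.

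The terms of length $k$ in $f(t)=\sum_w\bar h(w)z^y_w(t)$ have total squared norm $O((1-\rho)^k)$. So the series converges in $L^2$, and the error of the filter tends to $E[(y(t)-f(t))^2]$.

If $\theta(t-1)$ is a bit, then $f(t)=x_1(t)=0$. Otherwise let $\ell$ be the number of bits between time $t-1$ and the previous sign, which occurs at $\tau=t-\ell-2$. Only words of length at most $\ell+1$ contribute to $f(t)$, and $x_1(t-k)=0$ for $1\le k\le\ell$. Hence

$$f(t)=\rho^{-1/2}c(t-1)\,Z\,x_2(\tau)+U,\qquad Z=c(\tau)\,\chi\big(\theta(\tau+1)\cdots\theta(t-1)\big).$$

Here $U$ is a combination of past values of $v_2$, with variance at most $\eta(\ell+1)$ given $\theta$.

Write $E'$ for expectation given that $\theta(t-1)$ is a sign, an event of probability $\rho$. We have $|Z|\le1$ and $E'[Z\mid b]=(1-\eta)1_{\ell\ge2r}$. Since $\ell$ is geometric, $E'[\ell+1]=1/\rho$ and $E'[1_{\ell<2r}]\le2r\rho$. Therefore

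$$E'\big[(x_2(t-1)-Zx_2(\tau))^2\big]\le2-2(1-\eta)E'\big[1_{\ell\ge2r}\,a^{\ell+1}\big]\le2\Big(\eta+2r\rho+\frac{1-a}\rho\Big)=6\eta.$$

The terms $U$ and $\sqrt\eta\,v_2(t)$ each add at most $\eta$ to the unconditional error. So $E[(y(t)-f(t))^2]\le8\eta=\alpha\le\alpha E[y(0)^2]$.

**Part 2.** Take any filter with $N$ states, and put $H_k^2=\sum_{|w|=k}p_w\bar h(w)^2$. The contribution of $v_2$ alone gives

$$E[\bar y(t)^2]\ge\eta\sum_{k=1}^tH_k^2. \tag{16}$$

For $|w|=k\ge1$,

$$E[y(t)z_w^y(t)]=\rho^{-1}a^kE\big[c(t-1)c(t-k-1)\mu_w(t-1)\big].$$

This vanishes unless $w$ ends in a sign $\pm$. In that case (15) shows that it equals $\pm(1-\eta)a^kp_w\chi(w)$. This also holds for $k\le2r$, because the final sign then makes the value of $\chi$ in (15) zero. So only words $w=uu's$ with $u,u'\in\{0,1\}^r$ and $s\in\Sigma^+$ contribute.

Fix $k>2r$ and a word $s$ of length $k-2r$. All the words $uu's$ have the same weight $\pi_s=((1-\rho)/2)^{2r}p_s$. Summing over $s$ of this length gives $\sum_s\pi_s\le4^{-r}$.

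The matrix $M_s=[\bar h(uu's)]_{u,u'}$ factors through the filter state, so it has rank at most $N$. Its nuclear norm is thus at most $\sqrt N\|M_s\|_F$. The Hadamard matrix $[\chi(uu')]_{u,u'}$ has operator norm $2^{r/2}$. By duality of these norms and Cauchy–Schwarz,

$$\sum_s\pi_s\Big|\sum_{u,u'}\bar h(uu's)\chi(uu')\Big|\le2^{r/2}\sqrt N\sum_s\pi_s\|M_s\|_F\le\sqrt{N2^{-r}}\,H_k.$$

Now sum over $k$, and use (16) and $\sum_{k\ge1}a^{2k}\le1/(1-a)$:

$$|E[y(t)\bar y(t)]|\le\sqrt{N2^{-r}}\sum_{k=1}^ta^kH_k\le\sqrt{\Delta\,E[\bar y(t)^2]},$$

$$\Delta=\frac{N2^{-r}}{\eta(1-a)}=\frac{1024\,rN}{\alpha^32^r}.$$

Completing the square gives $E[(y(t)-\bar y(t))^2]\ge E[y(0)^2]-\Delta$. The bound on $N$ gives $\Delta\le\alpha\le\alpha E[y(0)^2]$. ∎

### D. Proof of Theorem 4

Let $\Sigma=\{1,2\}$ and prescribe

$$p_{111}=p_{112}=p_{211}=\tfrac1{176},\qquad p_{212}=\tfrac{57}{176},\qquad p_{121}=p_{122}=p_{221}=p_{222}=\tfrac{29}{176}.$$

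These numbers sum to one, and the marginals of the first two and last two letters agree. They therefore define a stationary second-order chain. It has $p(1|11)=1/2$, $p(1|1)=1/30$ and $m\le3$. Consider the stable system

$$x(t+1)=\big(4v_1(t)+\sqrt{15}\,v_2(t)\big)\mu_1(t),\qquad y(t)=x(t)+v_1(t).$$

Theorem 1 gives $\nu(\mathcal S)\le3$. Lemma 1 gives

$$K_{1w}=\frac4{1+X_{1w}},\qquad X_w=p(1|w)\Big(31-\frac{16}{1+X_{1w}}\Big).$$

The inner product indexed by $11w$ does not depend on $w$, so $X_{11w}=X_{11}$. Hence $2X_{11}=31-16/(1+X_{11})$, whose only nonnegative solution is $X_{11}=15$. It follows that $X_1=1$, $K_1=2$, and $K_{1^k}=1/4$ for $k\ge2$. By (6), $h(1^k)=2(-1/4)^{k-1}$.

For any innovation model, Lemma 2 now gives the identity of formal power series

$$1-z\hat C(I-zF_1)^{-1}\hat K_1=\frac{1-7z/4}{1+z/4}.$$

Since $\hat A_1=F_1+\hat K_1\hat C$, the inverse of the left-hand side is $1+z\hat C(I-z\hat A_1)^{-1}\hat K_1$. Comparing coefficients gives $\hat C\hat A_1^k\hat K_1=2(7/4)^k$.

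Finally, $p_{1^k}=p_{11}2^{2-k}$ for $k\ge2$, so

$$\|\hat C\|^2\|\hat K_1\|^2\,p_{1^k}\|\hat A_1^k\|^2\ge16\,p_{11}\,(49/32)^k\longrightarrow\infty.$$

Thus $\{\hat A_\sigma\}$ is not stable. ∎
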